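# Many for All & Many for One: The Limits of Two-Sided Manipulation in Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the deferred acceptance algorithm, a man can act as an *accomplice*: he reorders his list to help women without worsening his own match. Hosseini, Umar, and Vaish (2022) showed that one accomplice always has a strategy that is best for all women at once. They also showed that an accomplice and a woman can find their best joint misreport in polynomial time. We study how far these results extend to $k$ cooperating accomplices, in markets with $n$ men, $n$ women, and strict complete lists.

Our main result is that, when the women are truthful, the worst-case number of Pareto optimal outcomes for the women is **exactly $k!$**. An outcome that helps the most women and hurts none can be found in $O(k!\,n^3)$ time. For unbounded $k$, this objective is NP-hard to approximate within $n^{1-\varepsilon}$, and linear programs that describe the outcomes can require $2^{\Omega(k\log k)}$ inequalities. If one woman also misreports, the number of Pareto optimal outcomes is unbounded even for $k=1$. Finally, when other women may be hurt, deciding whether the accomplices can help a single woman is NP-complete and W[1]-hard in $k$.

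## 1 Introduction

The *deferred acceptance* (DA) algorithm (Gale and Shapley, 1962) is the standard way to compute a stable matching. No member of the proposing side, traditionally the *men*, can gain by misreporting on his own (Dubins and Freedman, 1981). A man can nevertheless change the partners of others at no cost to himself, which makes him a useful accomplice for the *women* (Bendlin and Hosseini, 2019; Hosseini et al., 2021).

**One accomplice vs. many.** Hosseini et al. (2022) obtained two positive results for a single accomplice. In the *one for all* model, he misreports on behalf of all women. Here the women never disagree: one strategy is best for all of them, and it can be computed in $O(n^3)$ time. In the *two for one* model, he and a woman misreport together for her benefit, and an optimal strategy can be computed in $O(n^5)$ time. They asked what happens for larger coalitions. The case of several accomplices had already been raised by Hosseini et al. (2021).

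**Why coordination is difficult.** An accomplice makes an extra proposal and relies on the ensuing rejections to send him back to his own partner. While he is away, she may accept a man whom she would otherwise reject. This can stop the rejections on which a second accomplice relies. The order in which the accomplices return therefore matters. We show that choosing this order is the only source of disagreement among the women, and that every order can be needed.

| Who misreports? | Who benefits? | Pareto optimal outcomes (worst case) | Optimization | Reference |
|---|---|---|---|---|
| One man | All women | $1$ | $O(n^3)$ | Hosseini et al. (2022) |
| One man and $w$ | Woman $w$ | – | $O(n^5)$ | Hosseini et al. (2022) |
| $k$ men | All women | exactly $k!$ | $O(k!\,n^3)$; NP-hard to approximate | **This paper** |
| One man and one woman | All women | at least $(n-1)/2$, for odd $n$ | – | **This paper** |
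| $k$ men, with or without $w$ | Woman $w$ | – | $O(k!\,n^{k+5})$; NP-hard, W[1]-hard | **This paper** |

*Table 1: Known and new results. No accomplice may be made worse off. In the third row, the objective is the number of women helped.*

**Our contributions.** We study two models (see Table 1).

- **Many for all.** With $k$ accomplices and truthful women, there are at most $k!$ Pareto optimal outcomes, however large the market is (Theorem 1). For every $k$, a market of size $O(k^3)$ attains this bound (Theorem 2). The same construction shows that the number of women helped is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem 3), and it gives an unconditional lower bound for linear programs (Theorem 4). No bound in terms of $k$ survives if a single woman joins the coalition (Example 2).

- **Many for one.** An optimal manipulation for a single woman can be found in polynomial time for each fixed $k$ (Theorem 5). Deciding whether she can be helped at all is NP-complete and W[1]-hard in $k$, whether or not she misreports (Theorem 6). Thus, unless FPT = W[1], the degree of the polynomial must grow with $k$ for one beneficiary, although it need not grow when all women are beneficiaries.

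**Related Work.** Permutation manipulation by one woman was studied by Teo et al. (2001) and Vaish and Garg (2017), and by self-interested coalitions of men by Huang (2006). For coalitions of women, Shen et al. (2021) compute an outcome that is Pareto optimal among the attainable stable ones. They also show that strictly improving every member is NP-complete.

The closest work on several accomplices is by Hosseini et al. (2025), who let them act non-cooperatively. They compute a Nash equilibrium and observe that different sequences of deviations can end in different stable matchings. We consider everything that coordinated accomplices can achieve.

Two of our tools are borrowed. The graph criterion in Proposition 1 comes from the theory of rotations (Gusfield and Irving, 1989) and the suitor graphs of Kobayashi and Matsui (2010). The selection gadget in Theorem 6 adapts one that Marx and Schlotter (2010) used for stable marriage with ties. Glitzner et al. (2026) prove related hardness results for matchings in which only designated agents must be free of blocking pairs.

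## 2 Preliminaries

**Problem instance.** There are a set $M$ of $n$ men and a set $W$ of $n$ women. A *profile* gives each agent a strict ranking of the whole other side. All reported lists must also be of this form. The true profile is $\succ$. When we display a list, "$\cdots$" stands for the remaining agents in any order. We write $[k]=\{1,\dots,k\}$.

**Stable matching.** A *matching* $\nu$ pairs every man with a different woman. A man and a woman *block* $\nu$ if each prefers the other to their partner, and $\nu$ is *stable* if no pair blocks it. We write $\nu\succeq_W\lambda$ if every woman weakly prefers $\nu$ to $\lambda$. For a profile $P$, the men-proposing DA algorithm returns the stable matching $\mathrm{DA}(P)$ that is best for every man (Gale and Shapley, 1962). Throughout, $\mu:=\mathrm{DA}(\succ)$.

**Accomplices and regret.** A given set $A\subseteq M$ of $k\ge1$ *accomplices* may misreport. The other men are *honest*. A matching $\nu$ is *no-regret* if $\nu(a)\succeq_a\mu(a)$ for every $a\in A$. It *helps* a woman $x$ if $\nu(x)\succ_x\mu(x)$.

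**Suitors and runners-up.** Fix a profile $P$ and a matching $\nu$. A man $m$ is a *suitor* of a woman $x$ if he ranks $x$ strictly above $\nu(m)$. Thus $\nu$ is stable exactly when every woman prefers her partner to all her suitors. The *runner-up* of $x$ is her favorite suitor. The directed graph $G(P,\nu)$ on $W$ has an arc from each woman who has a runner-up to that man's partner.

**Proposition 1** (cf. Gusfield and Irving, 1989; Kobayashi and Matsui, 2010). *We have $\nu=\mathrm{DA}(P)$ if and only if $\nu$ is stable under $P$ and $G(P,\nu)$ is acyclic. In particular, in every DA outcome some woman has no suitor.*

Proofs that do not appear in the main text, including one of Proposition 1, are given in the Appendix.

## 3 Many for All: Helping All Women Through Several Accomplices

Once the lists of the women and the honest men are fixed, call a matching *attainable* if it is the DA outcome for some lists of the accomplices.

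**Pareto optimal outcomes.** A *many-for-all outcome* is a no-regret matching $\nu\succeq_W\mu$ that is attainable when everyone outside $A$ is truthful. It is *Pareto optimal* if no other many-for-all outcome $\lambda$ satisfies $\lambda\succeq_W\nu$.

In a many-for-all outcome $\nu$, every accomplice $a$ keeps his partner, since otherwise $a$ and $\nu(a)$ would block $\mu$. Such an outcome is also stable under the true profile. Indeed, honest men do not block it, and if $a$ prefers $x$ to $\mu(a)$, then $\nu(x)\succeq_x\mu(x)\succ_x a$.

For $k=1$ the Pareto optimal outcome is unique (Hosseini et al., 2022). This fails for $k=2$.

**Example 1 (Two accomplices can obstruct each other).** In the following profile, $\mu$ gives every man his first choice.

| Men | Women |
|---|---|
| $a_1:\ z_1\ \cdots$ | $z_1:\ a_1\ p_2\ \cdots$ |
| $a_2:\ z_2\ \cdots$ | $z_2:\ a_2\ p_1\ \cdots$ |
| $p_1:\ u_1\ z_2\ v_1\ \cdots$ | $u_1:\ q_1\ a_1\ p_1\ \cdots$ |
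| $q_1:\ v_1\ u_1\ \cdots$ | $v_1:\ p_1\ q_1\ \cdots$ |
| $p_2:\ u_2\ z_1\ v_2\ \cdots$ | $u_2:\ q_2\ a_2\ p_2\ \cdots$ |
| $q_2:\ v_2\ u_2\ \cdots$ | $v_2:\ p_2\ q_2\ \cdots$ |

Let $A=\{a_1,a_2\}$. If $a_1$ moves $u_1$ to the top, he displaces $p_1$, who is refused by $z_2$ and goes to $v_1$. Then $q_1$ goes to $u_1$, and $a_1$ returns to $z_1$. This helps $u_1$ and $v_1$. Symmetrically, $a_2$ can help $u_2$ and $v_2$.

No many-for-all outcome helps all four women. In such a matching every woman would have an honest suitor, contrary to Proposition 1. ∎

### 3.1 Computing One Candidate per Ordering

In this subsection, fix any lists for the women and the honest men, and an injective map $\tau:A\to W$. Let $\mathcal L(\tau)$ be the set of matchings that extend $\tau$ and have no blocking pair containing an honest man. If $\mathcal L(\tau)$ is nonempty, it has a member that is best for all women (Proposition 2 in Appendix A).

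For $\nu\in\mathcal L(\tau)$, we use the following terms. None of them depends on the accomplices' lists.

- A woman is a *sink* if she has no honest suitor.
- If $x$ is not a sink, $r_\nu(x)$ is her favorite honest suitor, and $\sigma_\nu(x):=\nu(r_\nu(x))$.
- The *trail* of $x$ is the sequence $x,\sigma_\nu(x),\sigma_\nu^2(x),\dots$. It either ends at a sink or runs into a cycle.
- An accomplice $a$ *covers* $x$ if $x$ is not a sink and $\nu(x)\succ_x a\succ_x r_\nu(x)$.
- For $B\subseteq A$, a woman is *$B$-grounded* if her trail contains a sink or a woman covered by a member of $B$.

By proposing to a woman whom he covers, an accomplice redirects her arc to his own partner. This breaks a cycle safely if his partner already leads to a sink. Accordingly, for an ordering $\pi=(b_1,\dots,b_k)$ of $A$, call $\nu\in\mathcal L(\tau)$ *$\pi$-feasible* if

- **(F1)** $\tau(b_t)$ is $\{b_1,\dots,b_{t-1}\}$-grounded for every $t\in[k]$, and
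- **(F2)** every woman is $A$-grounded.

**Lemma 1.** *A matching that extends $\tau$ is attainable if and only if it lies in $\mathcal L(\tau)$ and is $\pi$-feasible for some ordering $\pi$.*

The key point is that a violated condition has a forced repair. For a cycle $C$ of $\sigma_\nu$, let $\nu/C$ be the matching that gives each $x\in C$ the man $r_\nu(x)$ and agrees with $\nu$ on all other women.

**Lemma 2.** *Let $\nu\in\mathcal L(\tau)$ and $B\subseteq A$. Suppose that $x$ is not $B$-grounded in $\nu$, and let $C$ be the cycle that her trail runs into.*

*(a) We have $\nu/C\in\mathcal L(\tau)$, and the women in $C$ strictly prefer $\nu$ to $\nu/C$.*

*(b) If $\lambda\in\mathcal L(\tau)$, $\nu\succeq_W\lambda$, and $x$ is $B$-grounded in $\lambda$, then $\nu/C\succeq_W\lambda$.*

> **Algorithm 1: The best $\pi$-feasible matching**
>
> 1. If $\mathcal L(\tau)$ is empty, stop. Otherwise let $\nu$ be its best member for the women.
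> 2. While (F1) or (F2) fails at some woman $x$, let $C$ be the cycle that her trail runs into and set $\nu\leftarrow\nu/C$.
> 3. Return $\nu_\pi:=\nu$.

**Theorem 1.** *(a) In $O(k!\,n^3)$ time one can list at most $k!$ attainable matchings extending $\tau$, with reports that attain them, such that every attainable $\lambda$ extending $\tau$ satisfies $\nu\succeq_W\lambda$ for some listed $\nu$.*

*(b) With $k$ accomplices there are at most $k!$ Pareto optimal many-for-all outcomes. A many-for-all outcome that helps the most women can be found in $O(k!\,n^3)$ time.*

*Proof.* (a) Run Algorithm 1 for each ordering $\pi$. By Lemma 2(a), $\nu$ stays in $\mathcal L(\tau)$ and the loop ends within $n^2$ iterations. The output is $\pi$-feasible, so it is attainable by Lemma 1, whose proof constructs the reports.

Let $\lambda$ be attainable and extend $\tau$. By Lemma 1, it is $\pi$-feasible for some $\pi$. In the run for this ordering, $\nu\succeq_W\lambda$ holds at the start. Any condition that fails in $\nu$ holds in $\lambda$, so Lemma 2(b) preserves this relation. Hence $\nu_\pi\succeq_W\lambda$.

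It remains to bound the time. During a run the men only improve, so each $r_\nu(x)$ only moves down the list of $x$. All these values can therefore be maintained in $O(n^2)$ total time. The same scan maintains the earliest accomplice in $\pi$ who lies between $\nu(x)$ and $r_\nu(x)$; this record is reset when $x$ changes partner. Since $\sigma_\nu$ has out-degree at most one, (F1) and (F2) can then be checked in $O(n)$ time per iteration. A run thus takes $O(n^3)$ time.

(b) Apply (a) to the true lists and $\tau=\mu|_A$, and keep the listed matchings with $\nu\succeq_W\mu$. They are many-for-all outcomes. Every many-for-all outcome $\lambda$ extends $\tau$, so $\nu\succeq_W\lambda$ for one of them. This $\nu$ helps every woman whom $\lambda$ helps, and it equals $\lambda$ if $\lambda$ is Pareto optimal. ∎

For $k=1$, this recovers the unique optimum and the $O(n^3)$ bound of Hosseini et al. (2022).

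### 3.2 Every Ordering Can Be Needed

We now generalize Example 1 so that the outcome records the position of each accomplice in the ordering. Let $k\ge2$. A *switch* $s$ has a *demand* $d_s\in[k]^k$ and an *owner* $o_s\in[k]$. There are two kinds.

- **Links.** For all distinct $i,j\in[k]$ and all $t\in[k-1]$, there is a link $(i,j,t)$. Its demand is $t$ at $i$, $t+1$ at $j$, and $1$ elsewhere. Its owner is $i$.
- **Tests.** There is a finite family $T$ of further switches with arbitrary demands. The owner of a test is an index at which its demand is largest.

Every switch satisfies

$$d_s(j)\le d_s(o_s)+1\qquad\text{for all }j\in[k].\tag{1}$$

The *switch market* has an accomplice $a_j$ and a woman $z_j$ for each $j\in[k]$. For each switch $s$, it has honest men $p_s,q_s$ and women $u_s,v_s$. Thus $n=k+2k(k-1)^2+2|T|$.

| Men | Women |
|---|---|
| $a_j:\ z_j\ \cdots$ | $z_j:\ a_j\ L_j\ \cdots$ |
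| $p_s:\ u_s\ Z_s\ v_s\ \cdots$ | $u_s:\ q_s\ a_{o_s}\ p_s\ \cdots$ |
| $q_s:\ v_s\ u_s\ \cdots$ | $v_s:\ p_s\ q_s\ \cdots$ |

Here $Z_s$ lists the women $z_j$ with $d_s(j)\ge2$ in any order. The block $L_j$ lists the men $p_s$ with $d_s(j)\ge2$ in decreasing order of $d_s(j)$. Among equal values, links whose second entry is $j$ come first.

The men have distinct first choices, which they receive in $\mu$. For a set $E$ of switches, obtain $\nu_E$ from $\mu$ by exchanging the partners of $p_s$ and $q_s$ for every $s\in E$.

The matchings $\nu\succeq_W\mu$ are exactly the $\nu_E$. Indeed, each $z_j$ must keep $a_j$, after which $u_s$ and $v_s$ must share $p_s$ and $q_s$. The matching $\nu_E$ helps $2|E|$ women, and $\nu_E\succeq_W\nu_F$ if and only if $E\supseteq F$.

We view a permutation $\ell$ of $[k]$ as a vector in $[k]^k$ and compare vectors coordinatewise. Let $E_\ell$ consist of the links $(\ell^{-1}(t),\ell^{-1}(t+1),t)$ for $t\in[k-1]$, together with all tests $s$ such that $d_s\le\ell$.

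**Lemma 3.** *In every switch market:*

*(a) If $\nu_E$ is attainable, then some permutation $\ell$ satisfies $d_s\le\ell$ for all $s\in E$.*

*(b) For every permutation $\ell$, the matching $\nu_{E_\ell}$ is attainable.*

**Theorem 2.** *For every $k\ge1$, there is a market with $k$ accomplices and $n=k+2k(k-1)^2$ that has exactly $k!$ Pareto optimal many-for-all outcomes.*

*Proof.* The case $k=1$ is trivial. For $k\ge2$, take the switch market with no tests. By Lemma 3(b), for each permutation $\ell$ there is a Pareto optimal outcome $\nu_{F_\ell}$ with $F_\ell\supseteq E_\ell$.

Let $h$ be the coordinatewise maximum of the demands in $F_\ell$. The links in $E_\ell$ give $h\ge\ell$, and Lemma 3(a) gives $h\le\ell'$ for some permutation $\ell'$. All permutations have the same coordinate sum, so $h=\ell$. Hence the $k!$ sets $F_\ell$ are distinct. By Theorem 1, there are no further Pareto optimal outcomes. ∎

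The next example shows that Theorem 1(b) needs the women to be truthful. It is a variant of the family that Hosseini et al. (2022) use to show that an accomplice may have to promote many women.

**Example 2 (A pair can have many Pareto optimal outcomes).** Let $n=2N+1$, and let $s$ range over $[N]$.

| Men | Women |
|---|---|
| $m:\ w\ \cdots$ | $w:\ m\ \cdots$ |
| $p_s:\ u_s\ v_s\ \cdots$ | $u_s:\ q_s\ m\ p_s\ \cdots$ |
| $q_s:\ w\ v_s\ u_s\ \cdots$ | $v_s:\ p_s\ q_s\ \cdots$ |

The truthful outcome consists of the pairs $(m,w)$, $(p_s,u_s)$, and $(q_s,v_s)$. As above, the matchings $\nu\succeq_W\mu$ are the $\nu_E$ with $E\subseteq[N]$. Allow both $m$ and $w$ to misreport. They cannot produce $\nu_{[N]}$, because every woman has an honest suitor in it.

They can produce $\nu_E$ for $E=[N]\setminus\{s\}$. Let $w$ rank $m$ first and $q_s$ second, and let $m$ rank exactly the women $u_t$ with $t\in E$ above $w$. Every woman who has a suitor holds her first choice. The arcs are $v_t\to u_t\to w\to v_s$ for $t\in E$, so Proposition 1 applies. The pair therefore has $(n-1)/2$ Pareto optimal outcomes. ∎

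### 3.3 Limits on Optimization

The tests let us encode hard problems in the choice of an ordering.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$, and let $k$ be part of the input. It is NP-hard to distinguish markets in which some many-for-all outcome helps at least $n^{1-\varepsilon}$ women from markets in which every many-for-all outcome helps at most $n^{\varepsilon}$ women.*

A large set of matchings can still have a compact description. For example, the convex hull of all stable matchings is described by $O(n^2)$ linear constraints (Vande Vate, 1989). The stable matchings that accomplices can reach have no such description in general. The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system, with equations and auxiliary variables allowed, whose solution set projects onto $Q$.

**Theorem 4.** *For every $k\ge2$, there is a market with $k$ accomplices and $n=O(k^4)$ with the following property. Let $Q$ be the convex hull of the incidence matrices of all many-for-all outcomes, or of only the Pareto optimal ones. Then*

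$$\mathrm{xc}(Q)\ \ge\ 4^{-k}\,(3/2)^{k\lfloor\log_2k\rfloor}-1,$$

*which is $2^{\Omega(k\log k)}$ as $k\to\infty$.*

For the Pareto optimal outcomes, Theorem 1 gives $\mathrm{xc}(Q)\le k!$. In that case the bound is tight up to the constant in the exponent.

## 4 Many for One: Helping a Single Woman Through Several Accomplices

Now fix one beneficiary $w$. A *many-for-one manipulation* consists of lists for the members of $A\cup\{w\}$ whose DA outcome is no-regret, with everyone else truthful. It is *optimal* if no such manipulation gives $w$ a partner whom she truly prefers. Other women may be hurt. For $k=1$, this is the pair manipulation of Hosseini et al. (2022).

### 4.1 Computing an Optimal Joint Strategy

Hosseini et al. (2022, Lemma 1) showed that $w$ only needs to choose the top two men on her list. We can enumerate these two men and the partners of the accomplices, and then apply Theorem 1(a).

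**Theorem 5.** *An optimal many-for-one manipulation can be computed in $O(k!\,n^{k+5})$ time. The same bound holds if $w$ must be truthful.*

### 4.2 Hardness of Helping One Woman

Unless FPT = W[1], the exponent in Theorem 5 cannot be made independent of $k$.

**Theorem 6.** *Deciding whether some many-for-one manipulation helps $w$ is NP-complete, and W[1]-hard with respect to $k$. Both statements also hold if $w$ must be truthful.*

The reduction is from Multicolored Clique. In any manipulation that helps $w$, every woman except one, called $r_0$, has a suitor. By Proposition 1, no honest man can then fall below $r_0$ on his list. To ensure this, all but two accomplices must move to better partners, and their choices must form a clique.

**Remark 1.** The W[1]-hardness depends on accomplices being allowed to gain. If each must keep his partner, then Theorem 1(a) is only needed for $\tau=\mu|_A$, and the factor $n^k$ in Theorem 5 disappears.

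## 5 Concluding Remarks

The unique optimum for one accomplice is the first case of an exact bound of $k!$ Pareto optimal outcomes. Unless P = NP, neither of the polynomial-time algorithms of Hosseini et al. (2022) extends to arbitrarily many accomplices, with the objectives studied here.

Theorem 2 shows that listing the Pareto optimal outcomes can take $k!$ steps, and Theorem 4 rules out small linear programs. Neither excludes an algorithm that finds one best many-for-all outcome in $2^{O(k)}n^{O(1)}$ time, and we leave this question open. It would also be interesting to determine the worst-case number of Pareto optimal outcomes for coalitions that contain both men and women.

# Appendix

## A Useful Results from Prior Work

*Proof of Proposition 1.* Since $\mathrm{DA}(P)$ is stable, we may assume that $\nu$ is stable.

Suppose that $G(P,\nu)$ has a cycle. Give each woman on it her runner-up. The men involved strictly improve, so no woman gains a suitor. Each woman holds either her old partner or the best of her old suitors, so the new matching is stable. Hence $\nu$ is not the best stable matching for the men.

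Conversely, suppose that $\nu\ne\lambda:=\mathrm{DA}(P)$. Let $D$ be the set of women whose partners differ in the two matchings, and let $y\in D$. By men-optimality, $\lambda(y)$ is a suitor of $y$ in $\nu$. So $y$ has a runner-up $r$ whom she ranks at least as high as $\lambda(y)$. If $r$ had the same partner in both matchings, then $(r,y)$ would block $\lambda$. Thus every woman in $D$ has an arc into $D$, which gives a cycle. ∎

**Proposition 2.** *In $O(n^2)$ time one can either determine that $\mathcal L(\tau)$ is empty or find a member $\nu$ with $\nu\succeq_W\lambda$ for all $\lambda\in\mathcal L(\tau)$.*

*Proof.* Delete $A$ and $\tau(A)$. Let each honest man accept only the remaining women whom he ranks above every $\tau(a)$ who prefers him to $a$. The members of $\mathcal L(\tau)$ correspond exactly to the stable matchings of this reduced market that leave nobody unmatched.

With incomplete lists, women-proposing DA still finds the stable matching that is best for all women, and all stable matchings match the same agents (Gale and Shapley, 1962; Gale and Sotomayor, 1985). One run of that algorithm therefore suffices. ∎

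**Proposition 3** (Zuckerman, 2007). *For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\delta}$ from those with independence number at most $N^\delta$.*

**Proposition 4.** *(a) (Balas, 1998) For polytopes $Q_1,\dots,Q_t$, we have $\mathrm{xc}(\mathrm{conv}\bigcup_iQ_i)\le\sum_i(\mathrm{xc}(Q_i)+1)$.*

*(b) (Kaibel and Weltge, 2015) The polytope $\mathrm{COR}(N):=\mathrm{conv}\{\xi\xi^{\top}:\xi\in\{0,1\}^N\}$ has extension complexity at least $(3/2)^N$.*

**Proposition 5** (see Fellows et al., 2009). *Multicolored Clique asks whether a graph whose vertices are partitioned into $h$ classes has a clique with one vertex in each class. It is NP-hard, and W[1]-hard with respect to $h$.*

## B Omitted Material from Section 3

### B.1 Proof of Lemma 1

**Necessity.** Let $\nu=\mathrm{DA}(P)$ extend $\tau$, where $P$ agrees with the fixed lists outside $A$. Stability gives $\nu\in\mathcal L(\tau)$. The graph $G=G(P,\nu)$ is acyclic and has out-degree at most one. Let the *depth* of a woman be the length of the maximal path in $G$ that starts at her. Let $\pi$ order the accomplices by nondecreasing depth of their partners.

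A woman whose trail contains a sink is $B$-grounded for every $B$. So consider a woman $x$ whose trail has no sink. Every woman on this trail has a runner-up under $P$. If all these runners-up were honest, the cycle on the trail would be a cycle of $G$. Hence there is a first woman $y$ on the trail whose runner-up is an accomplice $a$.

By stability and the definition of a runner-up, $a$ covers $y$. This proves (F2). The path from $x$ in $G$ follows her trail to $y$ and then moves to $\tau(a)$, so $\tau(a)$ has smaller depth than $x$. If $x=\tau(b_t)$, then $a$ precedes $b_t$ in $\pi$. This proves (F1).

**Sufficiency.** Let $\nu$ be $\pi$-feasible. The *grade* of a woman is the least $t\in\{0,\dots,k\}$ for which she is $\{b_1,\dots,b_t\}$-grounded. It exists by (F2). For $t\in[k]$, let $X_t$ be the set of women of grade $t$ whom $b_t$ covers. These sets are disjoint, and $\tau(b_t)\notin X_t$.

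Let $b_t$ report $X_t$ first, then $\tau(b_t)$, and then the other women. Call the resulting profile $P$. Every woman in $X_t$ prefers her partner to $b_t$, so $\nu$ is stable under $P$. The graph $G(P,\nu)$ has two kinds of arcs.

1. If $x\in X_t$, her runner-up is $b_t$. Her arc leads to $\tau(b_t)$, whose grade is less than $t$ by (F1).
2. Any other woman $x$ has only honest suitors. If she has an arc, she is not a sink and the arc leads to $\sigma_\nu(x)$. Let $t$ be her grade. By the minimality of $t$ and the definition of the sets $X_t$, none of $b_1,\dots,b_t$ covers her. The woman who witnesses her grade therefore lies on the trail of $\sigma_\nu(x)$, so $\sigma_\nu(x)$ has grade at most $t$.

Grades never increase along arcs. A cycle would thus have a constant grade $t$ and use only arcs of the second kind. It would then be the whole trail of each of its members. But it contains no sink and no woman covered by any of $b_1,\dots,b_t$, which contradicts their grade. So $G(P,\nu)$ is acyclic, and $\nu=\mathrm{DA}(P)$ by Proposition 1. ∎

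### B.2 Proof of Lemma 2

(a) Since $r_\nu(y)=\nu(\sigma_\nu(y))$, the operation permutes the partners of the women in $C$. These men are honest, so $\nu/C$ extends $\tau$. They strictly improve, so no woman gains an honest suitor. Each woman holds either her old partner or the best of her old honest suitors. Hence $\nu/C\in\mathcal L(\tau)$. Finally, $\nu(y)\succ_y r_\nu(y)$ for $y\in C$, because $\nu\in\mathcal L(\tau)$.

(b) Let $D=\{y\in W:\nu(y)\ne\lambda(y)\}$. Consider a man $m$ whose partners differ in $\nu$ and $\lambda$. He is honest, and the woman $\nu(m)$ strictly prefers him to her partner in $\lambda$. Since they do not block $\lambda$, he strictly prefers $\lambda$ to $\nu$. In particular, every honest suitor of a woman in $\lambda$ is also her suitor in $\nu$.

We first show that

$$y\in D\quad\Longrightarrow\quad r_\nu(y)\succeq_y\lambda(y)\ \text{ and }\ \sigma_\nu(y)\in D.\tag{2}$$

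For $y\in D$, the man $\lambda(y)$ has different partners in the two matchings, so he is an honest suitor of $y$ in $\nu$. This gives the first assertion. If $r_\nu(y)$ had the same partner in both matchings, he would be an honest suitor of $y$ in $\lambda$. Then $\lambda(y)\succ_y r_\nu(y)$, a contradiction. This gives the second assertion.

Next, suppose that the trail of $x$ in $\nu$ avoids $D$. For each $y$ on it, both $y$ and $r_\nu(y)$ have the same partners in $\lambda$ as in $\nu$. So $r_\nu(y)$ is a suitor of $y$ in $\lambda$. She has no new honest suitors there, and hence $r_\lambda(y)=r_\nu(y)$. Thus $x$ has the same trail in $\lambda$, and each woman on it is covered by the same accomplices. Then $x$ is not $B$-grounded in $\lambda$, contrary to the assumption.

The trail therefore meets $D$. By (2), it stays in $D$ from then on, so $C\subseteq D$. By (2) again, each woman in $C$ weakly prefers $\nu/C$ to $\lambda$. All other women keep their partners from $\nu$. ∎

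### B.3 Proof of Lemma 3

Let $\tau(a_j)=z_j$. In $\nu_E$, only the women $z_j$ and the women $u_s,v_s$ with $s\in E$ can have honest suitors. All of them hold their first choices, so $\nu_E\in\mathcal L(\tau)$.

Let $f(j)$ be the switch $s\in E$ whose man $p_s$ comes first in $L_j$, if there is one. The trails in $\nu_E$ are as follows.

- For $s\notin E$, both $u_s$ and $v_s$ are sinks.
- For $s\in E$, the only honest suitor of $u_s$ is $p_s$, and that of $v_s$ is $q_s$. So $\{u_s,v_s\}$ is a cycle. The woman $u_s$ is covered by $a_{o_s}$ alone, and nobody covers $v_s$.
- Nobody covers $z_j$. She is a sink if $f(j)$ is undefined, and otherwise her trail continues to $v_{f(j)}$.

Thus (F2) always holds. Write $\ell(j)$ for the position of $a_j$ in an ordering. By Lemma 1, $\nu_E$ is attainable if and only if some permutation $\ell$ satisfies

$$\ell(o_{f(j)})<\ell(j)\qquad\text{whenever }f(j)\text{ is defined}.\tag{3}$$

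(a) Let $\ell$ satisfy (3), and put $h(j)=\max(\{1\}\cup\{d_s(j):s\in E\})$. We prove $h(j)\le\ell(j)$ by induction on $\ell(j)$. This is clear if $h(j)=1$. Otherwise $s=f(j)$ is defined, and $d_s(j)=h(j)$ by the order of $L_j$. By (3), the induction hypothesis applies to $o_s$. Together with (1), it gives

$$h(j)\le d_s(o_s)+1\le h(o_s)+1\le\ell(o_s)+1\le\ell(j).$$

(b) Every $s\in E_\ell$ satisfies $d_s\le\ell$. If $\ell(j)=1$, then $f(j)$ is undefined. If $\ell(j)=t+1\ge2$, then the link $(\ell^{-1}(t),j,t)$ has the largest demand at $j$ in $E_\ell$. It is also the only link in $E_\ell$ with second entry $j$, so the tie-breaking rule makes it $f(j)$. Its owner has position $t$. Hence (3) holds. ∎

### B.4 Proof of Theorem 3

Take a graph on $[N]$ with independence number $\alpha$, and let $k=2N$. For $I\subseteq[N]$, let $\ell_I$ be the permutation of $[k]$ that exchanges $2i-1$ and $2i$ for each $i\in I$ and fixes everything else.

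Define $\beta\in[k]^k$ by $\beta(2i-1)=\beta(2i)=2i-1$. A permutation $\ell\ge\beta$ maps each pair $\{2i-1,2i\}$ to itself, by downward induction on $i$. So the permutations $\ell\ge\beta$ are exactly the $\ell_I$.

For a vertex $i$, obtain $\beta_i$ from $\beta$ by raising coordinate $2i-1$ to $2i$, and raising coordinate $2j$ to $2j$ for every neighbor $j$ of $i$. Then $\beta_i\le\ell$ if and only if $\ell=\ell_I$ for a set $I$ that contains $i$ and none of its neighbors. Consequently,

$$J(\ell):=\{i:\beta_i\le\ell\}$$

is always an independent set, and $J(\ell_I)=I$ whenever $I$ is independent.

We amplify the gap by the usual product construction. Fix an integer $c>3/\varepsilon$. Build the switch market with one test for each tuple $(i_1,\dots,i_c)\in[N]^c$, whose demand is the coordinatewise maximum of $\beta_{i_1},\dots,\beta_{i_c}$. This takes polynomial time, and $n=2N^c+O(N^3)$.

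Exactly $|J(\ell)|^c$ tests have demand at most $\ell$, and there are at most $8N^3$ links. By Lemma 3, the largest number $\mathrm{OPT}$ of women helped satisfies

$$2\alpha^c\le\mathrm{OPT}\le2\alpha^c+16N^3.$$

Let $N$ be sufficiently large. If $\alpha\ge N^{1-\varepsilon/2}$, then $\mathrm{OPT}\ge n^{1-\varepsilon}$. If $\alpha\le N^{\varepsilon/2}$, then $\mathrm{OPT}\le n^\varepsilon$, because $c\varepsilon>3$. Proposition 3 completes the proof. ∎

### B.5 Proof of Theorem 4

For all $i<j$ in $[k]$ and all $t,t'\in[k]$, include a test with demand $t$ at $i$, $t'$ at $j$, and $1$ elsewhere. The switch market has $n=O(k^4)$. For a permutation $\ell$, let $y^\ell$ be the indicator vector of the tests with demand at most $\ell$:

$$y^\ell_{i,j,t,t'}=\mathbf 1[\ell(i)\ge t\text{ and }\ell(j)\ge t'].$$

Its coordinate sum is $\sum_{i<j}\ell(i)\ell(j)$, which does not depend on $\ell$.

Project $Q$ onto the coordinates of the pairs $(q_s,u_s)$ with $s\in T$. By Lemma 3(a), every many-for-all outcome projects to a vector that is at most some $y^\ell$. By Lemma 3(b), for each $\ell$ some Pareto optimal outcome projects to a vector that is at least $y^\ell$. Comparing coordinate sums shows that this vector equals $y^\ell$.

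Hence $R:=\mathrm{conv}\{y^\ell:\ell\text{ a permutation}\}$ is the face of the projection on which the coordinate sum is largest. Taking faces and linear images does not increase extension complexity, so $\mathrm{xc}(R)\le\mathrm{xc}(Q)$.

With out-of-range terms read as zero,

$$\mathbf 1[\ell(i)=t\text{ and }\ell(j)=t']=y^\ell_{i,j,t,t'}-y^\ell_{i,j,t+1,t'}-y^\ell_{i,j,t,t'+1}+y^\ell_{i,j,t+1,t'+1}.$$

Thus every function of $\ell$ that depends on at most two of its coordinates is a linear function of $y^\ell$.

Let $b=\lfloor\log_2k\rfloor$, and order $\{0,1\}^b$ lexicographically. For a nondecreasing map $\chi:[k]\to\{0,1\}^b$, consider the string

$$\xi=(\chi(\ell(1)),\dots,\chi(\ell(k)))\in\{0,1\}^{kb}.$$

Each entry of $\xi\xi^\top$ depends on at most two coordinates of $\ell$. So there is a linear map $\Phi_\chi$ with $\Phi_\chi(y^\ell)=\xi\xi^\top$ for all $\ell$. Every string in $\{0,1\}^{kb}$ arises from some $\chi$ and $\ell$, as one sees by sorting its $k$ blocks. Therefore

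$$\mathrm{COR}(kb)=\mathrm{conv}\bigcup_\chi\Phi_\chi(R).$$

There are $\binom{k+2^b-1}{k}\le4^k$ maps $\chi$. Proposition 4 now gives $(3/2)^{kb}\le4^k(\mathrm{xc}(Q)+1)$. ∎

## C Omitted Material from Section 4

### C.1 Proof of Theorem 5

Let an optimal manipulation have outcome $\nu$. Replace the list of $w$ by one that ranks $\nu(w)$ first, her runner-up (if any) second, and the other men in their true order. This preserves stability and every runner-up, so by Proposition 1 the outcome is still $\nu$.

Enumerate the at most $n^2$ lists of this form and the at most $n^k$ injective maps $\tau$ with $\tau(a)\succeq_a\mu(a)$ for all $a\in A$. Apply Theorem 1(a) to each combination. Every listed matching is the outcome of a many-for-one manipulation.

For the combination that comes from $\nu$, some listed matching is at least as good as $\nu$ according to the *reported* list of $w$. It therefore gives her $\nu(w)$. So it suffices to return the listed matching that $w$ truly likes best. The total time is $O(k!\,n^{k+5})$.

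If $w$ must be truthful, run the same procedure with her true list only. Theorem 1(a) then directly gives her a partner at least as good as $\nu(w)$. ∎

### C.2 Proof of Theorem 6

The reported lists are a certificate, so both versions of the problem are in NP.

Take an instance of Multicolored Clique with $h$ vertex classes. Discard edges inside a class, and group the other edges into $\binom h2$ *edge classes* by the classes of their endpoints. We may assume that every class is nonempty. Call the vertices and edges *elements*. A multicolored clique amounts to a choice of one element from each class such that both endpoints of every chosen edge are chosen.

**Core agents.** For each vertex or edge class $g$, create a man $a_g$ and a woman $y_g$. For each element $s\in g$, create a man $p_s$ and a woman $u_s$. Each of these *core* men has a *short list*:

- $a_g$ lists the women $u_s$ with $s\in g$, in any order.
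- If $s\in g$ is a vertex, $p_s$ lists $u_s,\ y_g$.
- If $s\in g$ is an edge with endpoints $s'$ and $s''$, $p_s$ lists $u_s,\ u_{s'},\ u_{s''},\ y_g$.

Each core woman has a *core ranking* of all core men. For $s\in g$, the ranking of $u_s$ begins with $a_g$. If $s$ is a vertex, it continues with the men $p_e$ for the edges $e$ at $s$. Next comes $p_s$, and then the other core men. The ranking of $y_g$ is arbitrary.

**The market.** Number the core men $m_1,\dots,m_N$ and the core women $x_1,\dots,x_N$ in any way. Add a man $c_i$ and a woman $f_i$ for each $i\in[N]$. Finally, add men $a_0,b_0,p_0,q_0$ and women $z_0,r_0,v_0,w$.

| Men | Women |
|---|---|
| $m_i:\ (\text{short list})\ r_0\ f_i\ \cdots$ | $x_i:\ c_i\ (\text{core ranking})\ \cdots$ |
| $c_i:\ f_i\ r_0\ x_i\ \cdots$ | $f_i:\ m_i\ a_0\ c_i\ \cdots$ |
| $a_0:\ f_1\ \dots\ f_N\ z_0\ \cdots$ | $z_0:\ a_0\ \cdots$ |
| $b_0:\ r_0\ \cdots$ | $r_0:\ b_0\ \cdots$ |
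| $p_0:\ w\ (\text{all women except }w,v_0,r_0)\ v_0\ r_0$ | $w:\ q_0\ p_0\ \cdots$ |
| $q_0:\ v_0\ w\ \cdots$ | $v_0:\ p_0\ b_0\ q_0\ \cdots$ |

The accomplices are $a_0$, $b_0$, and all the $a_g$. Thus $k=h+\binom h2+2$, and the construction takes polynomial time.

**The truthful outcome.** Consider the matching with pairs $(m_i,f_i)$ and $(c_i,x_i)$ for all $i$, together with $(a_0,z_0)$, $(b_0,r_0)$, $(p_0,w)$, and $(q_0,v_0)$. The women $z_0$, $v_0$, and $w$ have no suitors, and all other women hold their first choices. So the matching is stable.

The arc from $r_0$ leads to some $x_i$ or $f_i$. The arc from each core woman leads to some $f_i$, and the arc from each $f_i$ leads to $z_0$. There is no cycle, so this matching is $\mu$ by Proposition 1.

**A clique gives a manipulation in which $w$ is truthful.** Define $\nu$ as follows.

- For each chosen $s\in g$, match $a_g$ with $u_s$ and $p_s$ with $y_g$.
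- For each unchosen $s$, match $p_s$ with $u_s$.
- Add the pairs $(c_i,f_i)$ for all $i$, and $(a_0,z_0)$, $(b_0,r_0)$, $(p_0,v_0)$, $(q_0,w)$.

This matching is no-regret and helps $w$. Let $b_0$ report $v_0$ first and $r_0$ second. Let every other accomplice report his partner in $\nu$ first. The suitors are then exactly these:

- $p_0$ is a suitor of every woman except $v_0$ and $r_0$. Each of them prefers her partner to him.
- $b_0$ and $q_0$ are suitors of $v_0$, who holds her first choice.
- For a chosen $s$, the man $p_s$ is a suitor of $u_s$ and, if $s$ is an edge, of the women of its endpoints. These women all correspond to chosen elements, so each holds her favorite core man.

Hence $\nu$ is stable under the reports. The arc from each $u_s$ leads to some $y_g$ or to $v_0$. The arc from $v_0$ leads to $r_0$, who has no suitor. All remaining arcs lead to $v_0$. The graph is acyclic, so $\nu$ is the DA outcome.

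**A manipulation gives a clique, even if $w$ misreports.** Let $\nu$ be the outcome of a many-for-one manipulation that helps $w$. Then $\nu(w)=q_0$, and no regret forces $\nu(b_0)=r_0$. The man $q_0$ is a suitor of the truthful woman $v_0$. She must therefore hold $p_0$ or $b_0$, and so she holds $p_0$.

Now $p_0$ is a suitor of every woman except $v_0$ and $r_0$, and $q_0$ is a suitor of $v_0$. By Proposition 1, $r_0$ has no suitor. Thus every honest man ranks his partner above $r_0$. It follows that $\nu(c_i)=f_i$ for all $i$, and that each $p_s$ is matched within his short list. Each $a_g$ is matched within his short list too, because he has no regret and $r_0$ and all the $f_i$ are taken.

The men of a vertex class have only women of that class on their short lists, and the class has equally many men and women. So these men take all its women. Consequently, the men of each edge class are also matched within their own class.

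In each class $g$, choose the element $s$ with $\nu(a_g)=u_s$. Then $p_s$ must be matched with $y_g$, and so every other $p_t$ in the class is matched with $u_t$.

Suppose that a chosen edge $e$ has an unchosen endpoint $s$. Then $p_e$ prefers $u_s$ to his partner, and $u_s$ prefers $p_e$ to her partner $p_s$. Both are truthful, so they block $\nu$ under the reported profile, a contradiction. The chosen elements therefore form a multicolored clique. Both versions of the theorem follow from Proposition 5. ∎
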